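# No Room for a Second Owner: Sealing Models Against Ownership Piracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A thief who cannot remove the watermark from a model can still add his own. Can the first watermark be permanent while every later one is removable, by someone who knows neither key? Adi et al. considered this requirement and set it aside because it seems to conflict with unremovability.

We show that every unremovable watermarking scheme can meet it, up to any inverse-polynomial error, against pirates of bounded circuit size who preserve the model's length and accuracy. The owner *seals* the model before release, and a judge *scrubs* a disputed copy. Both are public polynomial-size circuits that use no keys. If sealing an $S$-bit model may cost accuracy $\Delta$, then each bit of the pirate's key that survives scrubbing costs him accuracy $\Delta/4S$. This rate is optimal relative to an oracle. The same argument gives one circuit that removes all backdoors of bounded size planted undetectably in a pre-trained model, with no assumption on the ground truth.

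## 1 Introduction

Watermarking lets the owner of a model recognize stolen copies. Adi, Baum, Cisse, Pinkas and Keshet [1] formalized the task and reduced it to planting a backdoor that is hard to remove. A thief, however, can run the marking algorithm too. The model then carries two watermarks and has two claimants. This attack is called *ownership piracy*.

A strong defense is suggested in [1]: the second watermark should be removable without knowledge of it, while the first persists. Their experiments indicate that fine-tuning achieves this when the owner marks the model from scratch and the pirate marks it afterwards. Their theory omits the property, since one scheme would apparently have to be both removable and unremovable. Li et al. [15] later repeated the experiment and found the pirate's watermark to be the more robust of the two.

We ask whether the property can be achieved at all. The pirate need not use the owner's algorithm or make small changes to the weights. He may rewrite the whole model, so rounding or error correction need not undo his work.

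It can be achieved, because a model has finite memory. Whatever permanent storage a pirate could reach, the owner can use up before release. Whatever storage remains writable, a judge can overwrite. The difficulty is to make sense of this for arbitrary circuits, for all pirates at once, and in polynomially many steps.

**Contribution.**

1. We construct public circuits Seal and Scrub that work against every pirate of a given circuit size. If the pirate raises the expected error by $\eta$, at most $\gamma+4S\eta/\Delta$ bits about his key survive, where $\gamma$ is any inverse polynomial (Theorem 1). We assume nothing about the task or the architecture. It follows that unremovability implies piracy resistance (Theorem 2).
2. We separate the two embedding modes of [1]. One circuit removes all bounded-size backdoors that are planted undetectably in a pre-trained model (Theorem 3). An unremovable watermark for pre-trained models with false-positive rate $2^{-\kappa}$ is detectable with advantage $\Omega(\kappa/S)$, and this is tight (Theorem 5). A watermark embedded from scratch can be unremovable and perfectly undetectable.
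3. We give an explicit construction for known or uniform pirates (Section 5.1). Relative to an oracle, the rate $S/\Delta$ and the number of steps in Theorem 1 are optimal (Appendix A).

These are feasibility results. The general circuits are non-uniform, and they are polynomially larger than the pirates they defeat. The price $\Delta/4S$ per bit is very small for networks of practical size.

**Previous And Concurrent Work.** Disputes can also be settled with outside evidence, such as an earlier copy that carries only one mark [6]. We ask for a test on the disputed model itself. The closest work is null embedding [15], which is evaluated empirically against pirates who follow the owner's procedure. Re-watermarking has been observed to erase image watermarks [3]. There are also empirical methods that remove unknown backdoors by adding new ones [12], or while keeping a watermark [17]. We know of no earlier proof of piracy resistance against general pirates.

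Zhang et al. [18] remove watermarks by a random walk, assuming a quality oracle and a perturbation oracle that mixes rapidly. Theorem 1 needs neither. Our walk must in fact fail to mix, since the owner's mark has to survive it.

Provable backdoor defenses are known for structured ground truths [10] and for learnable classes [5]. Theorem 3 allows every ground truth and restricts the way the backdoor is planted instead. It is consistent with the known white-box undetectable backdoors. These are planted during training [2, 9], or are compared with a clean model that has first been obfuscated [14] or perturbed by noise [4].

Two of our tools are standard. One is the minimax theorem followed by sampling [11, 16], which Głuch et al. [8] applied to watermarks. The other is the entropy count of Section 5.1, familiar from random walks [13] and from instance compression [7], where the two tools are also combined. The new ingredient is the game of Section 4. It is played between the two *honest* algorithms, and the pirate is a deviation available to both.

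## 2 Definitions and Models

Logarithms and entropies are in base 2, and $a_+=\max(a,0)$. Asymptotic statements refer to a security parameter $n$.

### 2.1 Worlds and Edits

As in [1], a *model* is a string in $\{0,1\}^S$ with $S=\mathrm{poly}(n)$, such as the weights of a fixed architecture.

A *world* $\omega$ is drawn from a fixed, finitely supported distribution. It contains the ground truth $f$, the training data and the owner's keys. It determines:

- a starting model $x$;
- a loss function $\ell:\{0,1\}^S\to[0,1]$, for example the classification error $\mathrm{err}$;
- a stateless oracle $\mathcal O$, which may be randomized.

We write $e=\mathbb E\,\ell(x)$. The loss need not be efficiently computable. The oracle describes the data available to the parties. It may be empty, return examples, or answer queries to $f$.

An *edit* is a randomized circuit with gates for $\mathcal O$ that maps models to models. Its size is its number of wires, so there are $2^{O(s\log s)}$ edits of size at most $s$. Edits are fixed before $\omega$ is drawn. We write $P(M;r)$ for the output of the edit $P$ on the model $M$, where $r$ denotes all coins of the run, including those of the oracle.

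A *word* is a finite sequence of edits, applied in order with fresh coins. We write $|w|$ for the length of the word $w$.

### 2.2 Claims

Suppose that a pirate edits a model $y$ with coins $r$. His *claim* is a predicate $V(\omega,y,r,M)$ on a suspect model $M$, which need not be efficient. It is *$\kappa$-sound* if
$$\Pr_r[V(\omega,y,r,M)=1]\le 2^{-\kappa}\qquad\text{for all fixed }\omega,y,M .$$

For example, take $n$ distinct triggers, give them independent uniform labels as in [1], and accept if $M$ matches at least $3n/4$ of them. By Hoeffding's inequality a fixed model passes with probability at most $\exp(-n/8)$, so this claim is $(n/6)$-sound. The triggers may depend on $y$. A pirate who selects among $t$ random keys loses at most $\log t$ in soundness.

### 2.3 Inequalities

We use the following standard facts.

- *Donsker–Varadhan:* $\mathbb E_\mu\varphi\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu 2^{\varphi}$.
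- *Pinsker:* the statistical distance of $\mu$ and $\nu$ is at most $\sqrt{\mathrm{KL}(\mu\|\nu)/2}$.
- *McDiarmid:* suppose that changing one of $N$ independent variables changes a function by at most $c$. Then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Nc^2))$.

If $r$ is independent of $(A,B)$, the chain rule gives
$$I(r;z\mid A)\le I(r;z,B\mid A)=I(r;z\mid A,B).\tag{1}$$

## 3 Defining Piracy Resistance

A *sealing scheme* is a pair of edits $(\mathsf{Seal},\mathsf{Scrub})$. A *pirate* is an edit $P$, which may depend on both. We study the experiment
$$y\leftarrow\mathsf{Seal}(x),\qquad y'=P(y;r),\qquad z\leftarrow\mathsf{Scrub}(y'),$$
with independent coins in the three steps. Scrub is given neither $x$ nor $y$. The pirate's *payment* and *trace* are
$$\eta(P)=\mathbb E[\ell(y')-\ell(y)],\qquad \mathrm{tr}(P)=I(r;z\mid\omega,y).$$
The trace measures what remains of his key for an unbounded observer who knows the world and the model he started from.

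A small trace defeats every sound claim.

**Lemma 1.** *Let $r$ be independent of $(\omega,y)$, let $I(r;z\mid\omega,y)\le J$, and let $V$ be $\kappa$-sound with $\kappa\ge3$. Then*
$$\Pr[V(\omega,y,r,z)=1]\le 2J/\kappa+2^{-\kappa/2}.$$

*Proof.* Let $\mu$ be the law of $(\omega,y,r,z)$, and let $\nu$ be the same law with $r$ resampled independently. Then $\mathrm{KL}(\mu\|\nu)\le J$ and $\nu(V=1)\le2^{-\kappa}$. Donsker–Varadhan with $\varphi=\kappa V/2$ gives
$$\tfrac\kappa2\,\mu(V=1)\le J+\log(1+2^{-\kappa/2})\le J+\tfrac32\,2^{-\kappa/2}.\qquad\square$$

The next lemma also covers pirates whose key is hard-wired. Let $\bar P$ be the edit that applies $P$ with probability $1/2$ and otherwise does nothing. Its payment is $\eta(P)/2$.

**Lemma 2.** *The tuples $(\omega,y,r,\mathsf{Scrub}(P(y;r)))$ and $(\omega,y,r,\mathsf{Scrub}(y))$ have statistical distance at most $\sqrt{2\,\mathrm{tr}(\bar P)}$.*

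*Proof.* Call their laws $\mu_1$ and $\mu_0$. Let $\nu$ be $(\mu_0+\mu_1)/2$ with $r$ resampled independently. Then $\mathrm{tr}(\bar P)=\frac12\mathrm{KL}(\mu_0\|\nu)+\frac12\mathrm{KL}(\mu_1\|\nu)$. Apply the triangle inequality, Pinsker's inequality and concavity of the square root. $\square$

Now let $x$ be a model marked by a scheme $(\mathsf{KeyGen},\mathsf{Mark},\mathsf{Verify})$. We use the unremovability of [1], with non-uniform adversaries and an explicit tolerance.

- **Unremovability with tolerance $\Delta_0\le 1$.** For every polynomial-size edit $A$, it has negligible probability that $\mathrm{err}(A(x))\le\mathrm{err}(x)+\Delta_0$ and Verify rejects $A(x)$.
- **The piracy game.** Run the experiment above. The pirate wins if at least one of the following holds:
  1. $\mathrm{err}(z)>\mathrm{err}(x)+\Delta_0$;
  2. Verify rejects $z$ under the owner's key;
  3. his own claim accepts $z$.

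The pirate's *damage* is $\mathbb E(\mathrm{err}(y')-\mathrm{err}(y))_+$.

## 4 Piracy Resistance From Unremovability

Let $\mathcal G$ be any set of edits of size at most $s$, where $s\ge S$. It may contain all of them. Fix $0<\Delta\le1$ and $0<\gamma\le S$, and put
$$\lambda=2S/\Delta,\qquad\beta=\gamma/3,\qquad L=\lfloor(S+3\lambda)/\beta\rfloor .$$

**The game.** A sealer chooses a word $\sigma$ and a scrubber chooses a word $\rho$. Both words are over $\mathcal G$ and have length at most $L+1$. With $y=\sigma(x)$ and $z=\rho(y)$, the sealer pays the scrubber
$$U(\sigma,\rho)=H(z\mid\omega,y)+\lambda\,\mathbb E[2\ell(y)-\ell(z)]+\beta(|\sigma|-|\rho|).$$
The scrubber thus tries to write as much fresh randomness into the model as possible, and the sealer tries to prevent this. Both are charged for loss and for length.

This is a finite zero-sum game, so it has a value $v$ and optimal mixed strategies. We sample words $\sigma_1,\dots,\sigma_m$ and $\rho_1,\dots,\rho_m$ independently from these strategies and hard-wire them. The number $m$ is set in the proof.

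- $\mathsf{Seal}(M)$: choose $i\in[m]$ uniformly and output $\sigma_i(M)$.
- $\mathsf{Scrub}(M)$: choose $j\in[m]$ uniformly and output $\rho_j(M)$.

**Theorem 1.** *For a suitable choice of the words, Seal and Scrub have size $\mathrm{poly}(s,1/\Delta,1/\gamma)$, and for every pirate $P\in\mathcal G$,*
$$\mathbb E\,\ell(y)\le e+\Delta,\qquad \mathrm{tr}(P)\le\gamma+\frac{4S}{\Delta}\,\eta(P),\qquad\mathbb E\,\ell(z)\le e+2\Delta+2\eta(P).$$
*The two words that they apply have expected total length at most $(4S/\gamma)(1+3e/\Delta)$.*

The idea is that the pirate acts exactly between the two players, so either could have adopted his step. If the scrubber adopts it, the pirate's surviving coins count as fresh randomness. If the sealer adopts it, they do not count. The final model is the same in both cases, and at equilibrium neither player gains by deviating. Hence few of those coins can survive.

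*Proof.* The first two terms of $U$ sum to a number in $[-\lambda,S+2\lambda]$, and $\beta(L+1)>S+3\lambda$. So for either player the empty word strictly dominates every word of length $L+1$. The optimal strategies are therefore supported on words of length at most $L$, and adding one edit to such a word is a legal move.

We first let $\sigma$ and $\rho$ be independent random words drawn from the optimal strategies. For all legal words $\sigma'$ and $\rho'$,
$$\mathbb E\,U(\sigma,\rho')\le v\le\mathbb E\,U(\sigma',\rho).\tag{2}$$
By averaging, (2) also holds for random $\rho'$ independent of $\sigma$, and for random $\sigma'$ independent of $\rho$.

**Accuracy of the sealed model.** Taking $\rho'$ empty in (2) gives
$$\lambda\,\mathbb E\,\ell(y)+\beta\,\mathbb E|\sigma|\le v.\tag{3}$$
Let $\sigma_0$ minimize $\lambda\,\mathbb E\,\ell(w(x))+\beta|w|$ over all words $w$ over $\mathcal G$. The empty word has value $\lambda e$, so the minimum exists and $|\sigma_0|\le\lambda/\beta$. In particular $\sigma_0$ is legal. By minimality, every word $w$ satisfies
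$$\lambda\,\mathbb E\,\ell(w(\sigma_0(x)))+\beta|w|\ge\lambda\,\mathbb E\,\ell(\sigma_0(x)).$$
Therefore
$$U(\sigma_0,w)\le S+\lambda\,\mathbb E\,\ell(\sigma_0(x))+\beta|\sigma_0|\le S+\lambda e .$$
Thus $v\le S+\lambda e$, and (3) yields
$$\lambda\,\mathbb E\,\ell(y)\le S+\lambda e.\tag{4}$$

**Length.** Taking $\sigma'$ empty in (2) gives $v\le S+2\lambda e-\beta\,\mathbb E|\rho|$. Together with (3),
$$\beta\,\mathbb E[|\sigma|+|\rho|]\le S+2\lambda e.\tag{5}$$

**Trace.** Fix $P\in\mathcal G$. Let $y=\sigma(x)$, $y'=P(y;r)$ and $z=\rho(y')$. Write $W=(\omega,\sigma,\rho)$ and $\eta=\mathbb E[\ell(y')-\ell(y)]$. In (2), let $\rho'$ be $P$ followed by $\rho$, and let $\sigma'$ be $\sigma$ followed by $P$. We obtain
$$H(z\mid W,y)+\lambda\,\mathbb E[2\ell(y)-\ell(z)]+\beta\,\mathbb E[|\sigma|-|\rho|-1]\le v,\tag{6}$$
$$H(z\mid W,y')+\lambda\,\mathbb E[2\ell(y')-\ell(z)]+\beta\,\mathbb E[|\sigma|-|\rho|+1]\ge v.\tag{7}$$
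The model $y'$ is a function of $(\omega,y,r)$, and $\rho$ uses fresh coins. Hence $H(z\mid W,y')=H(z\mid W,y,r)$. Subtracting (7) from (6) gives
$$I(r;z\mid W,y)-2\lambda\eta\le2\beta.\tag{8}$$

**Accuracy of the scrubbed model.** In (7), bound the entropy by $S$ and bound $v$ from below by (3). This gives $\lambda\,\mathbb E\,\ell(z)\le S+\beta+\lambda\,\mathbb E\,\ell(y)+2\lambda\eta$. By (4),
$$\lambda\,\mathbb E\,\ell(z)-2\lambda\eta\le2S+\beta+\lambda e.\tag{9}$$

**Size.** Consider the left sides of (4) and (5), and those of (8) and (9) for every $P$. Each has the form $\mathbb E\,F(\sigma,\rho)$, where $F$ is the same quantity computed for two fixed words. There are $2|\mathcal G|+2$ such functions. Each takes values in an interval of length $R=2(S+3\lambda)$.

The average $m^{-2}\sum_{i,j}F(\sigma_i,\rho_j)$ has mean $\mathbb E\,F(\sigma,\rho)$. Changing one of the $2m$ words changes it by at most $R/m$. By McDiarmid's inequality, it exceeds its mean by $\beta$ with probability at most $\exp(-m\beta^2/R^2)$.

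Let $m$ be the least power of two above $(R/\beta)^2\ln(2|\mathcal G|+2)$, so that $m=O(L^2s\log s)$. By the union bound, some choice of words makes (4), (5), (8) and (9) hold for Seal and Scrub, with $\beta$ added to each right side and $W=(\omega,i,j)$. The circuits have size $O(mLs)$.

By (1), $\mathrm{tr}(P)\le I(r;z\mid\omega,i,j,y)\le2\lambda\eta(P)+3\beta$. Substituting $\lambda=2S/\Delta$ and $\beta=\gamma/3\le S/3$ gives all four bounds. $\square$

Nothing in the construction tries to recognize the owner's watermark. It survives because sealing, piracy and scrubbing together form an efficient attack on it.

**Theorem 2.** *Take any watermarking scheme that is unremovable with tolerance $\Delta_0\ge1/\mathrm{poly}(n)$. For every polynomial $s\ge S$ and inverse polynomial $\varepsilon\le1$, there is a polynomial-size sealing scheme with the following properties.*

1. *Sealing preserves accuracy: $\mathbb E(\mathrm{err}(y)-\mathrm{err}(x))_+\le\varepsilon\Delta_0/4$.*
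2. *Let a pirate of size $s$ have a $\kappa$-sound claim, where $3\le\kappa\le S$, and damage at most $\varepsilon^2\Delta_0\kappa/(400S)$. Then he wins with probability at most $\varepsilon+2^{-\kappa/2}+\mathrm{negl}(n)$.*

In particular, this covers every pirate of size $s$ with negligible damage.

*Proof.* Apply Theorem 1 to all edits of size at most $s$, with
$$\ell(M)=(\mathrm{err}(M)-\mathrm{err}(x))_+,\qquad\Delta=\varepsilon\Delta_0/4,\qquad\gamma=\varepsilon/2 .$$
Then $e=0$, which gives the first property. The pirate's payment is at most his damage $d$.

By Markov's inequality, the first winning condition has probability at most $(2\Delta+2d)/\Delta_0\le0.51\varepsilon$. The composition of Seal, $P$ and Scrub has polynomial size, so the second condition occurs without the first only with negligible probability. By Lemma 1, the third has probability at most
$$\frac{2\gamma}{\kappa}+\frac{8Sd}{\Delta\kappa}+2^{-\kappa/2}\le\frac\varepsilon3+0.08\varepsilon+2^{-\kappa/2}.\qquad\square$$

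This resolves the apparent conflict in [1]. Unremovability is a promise about marks placed on freshly trained models. It promises nothing about marks placed on sealed ones.

### 4.1 From Sealed to Unsealed Models

Now let $x$ be an honestly trained model. A *test* is a circuit that sees the whole model and can call $\mathcal O$ and the ground truth $f$. An edit $P$ is *$(t,\delta)$-undetectable* if no test of size $t$ distinguishes $P(x)$ from $x$ with advantage above $\delta$. The *view* $k$ of $P$ consists of its own coins and its oracle answers, so it determines any backdoor key chosen for the given input.

Against undetectable edits, sealing is unnecessary.

**Theorem 3.** *For all $s\ge S$, $t$, $\delta$ and $0<\varepsilon\le1$, there are $t'=\mathrm{poly}(s,t,1/\varepsilon)$ and one edit Scrub of size $\mathrm{poly}(s,1/\varepsilon)$ with the following property. For every $(t',\delta)$-undetectable edit $P$ of size $s$, tests of size $t$ distinguish*

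1. *$\mathsf{Scrub}(P(x))$ from $x$ with advantage at most $9S\delta/\varepsilon^2$;*
2. *$(x,k,\mathsf{Scrub}(P(x)))$ from $(x,k,\mathsf{Scrub}(x))$ with advantage at most $\varepsilon+16S\delta/\varepsilon^2$.*

*In both tuples, $k$ is the view of $P$ on input $x$.*

The first statement includes preservation of accuracy, because tests can call $f$. The second says that the attacker, holding his key and the original model, cannot tell whether his backdoor was ever present.

*Proof.* Let $\mathcal G$ consist of the edits $\bar P$ for all $P$ as in the statement. They have size $O(s)$ and are $(t',\delta)$-undetectable. Apply Theorem 1 with $\ell=0$, $\Delta=1$ and $\gamma=\varepsilon^2/2$. The words have expected total length at most $8S/\varepsilon^2$. The size bounds do not depend on $t'$, so we can take $t'$ large enough for every test below.

A word $w$ of undetectable edits changes the acceptance probability of a test by at most $|w|\delta$. To see this, delete its edits one at a time, starting with the first. Each deletion replaces $Q(x)$ by $x$ for an undetectable edit $Q$, and the remaining edits can be absorbed into the test. Averaging over the scrubber's word gives the first statement.

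With $y=\mathsf{Seal}(x)$ in place of $x$, the two tuples have statistical distance at most $\varepsilon$ by Lemma 2. Each tuple is generated from its first component by a polynomial-size circuit. Replacing $y$ by $x$ therefore costs at most $8S\delta/\varepsilon^2$ for each of them. $\square$

### 4.2 Pirates Who Enlarge the Model

The loss can also charge for length. Allow models of between $S$ and $2S$ bits, encoded in $2S+1$ bits, and let $x$ have $S$ bits. For $\Delta\le1/4$, apply Theorem 1 with $\Delta/2$ and the loss
$$\tfrac12\Big[(\mathrm{err}(M)-\mathrm{err}(x))_++4\Delta\,\frac{|M|-S}{S}\Big].$$
The sealed model has expected excess error at most $\Delta$ and expected length at most $5S/4$. A pirate with damage $d$ who adds at most $g$ bits has trace at most $\gamma+O(Sd/\Delta+g)$. He must therefore pay for his mark in accuracy or in length. We claim nothing against a pirate who is free to add $\Omega(\kappa)$ bits.

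## 5 A Direct Construction of Sealing

### 5.1 The Construction

Suppose that the pirate's algorithm $P$ is known. For instance, $P$ may generate a fresh key and run Mark. Then sealing and scrubbing can be the same explicit algorithm.

- $\mathsf{Wash}_p(M)$: with probability $p$, stop and output $M$. Otherwise replace $M$ by $P(M)$, discard the key, and repeat.

**Theorem 4.**

1. *Let $a$ be uniform in $\{0,\dots,K-1\}$, let $y=P^a(x)$, and let $z=P^{K-1-a}(P(y;r))$. Then $I(r;z\mid\omega,y,a)\le S/K$.*
2. *If $\mathsf{Seal}=\mathsf{Scrub}=\mathsf{Wash}_p$, then $\mathrm{tr}(P)\le pS$. If, in every world, $P$ raises the expected loss of every model by at most $\eta_0\ge0$, then $y$ and $z$ have expected loss at most $e+2\eta_0/p$.*

*Proof.* Let $x_0=x$ and $x_i=P(x_{i-1};r_i)$. Given $\omega$ and $r_1,\dots,r_{i-1}$, the law of $(r_i,x_K)$ depends only on $(\omega,x_{i-1})$. By the chain rule,
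$$\sum_{i=1}^K I(r_i;x_K\mid\omega,x_{i-1})=I(r_1,\dots,r_K;x_K\mid\omega)\le S .$$
This proves the first statement.

For the second, let the two washes take $a$ and $b$ steps, and put $K=a+b+1$. Then $\Pr[K=j]=jp^2(1-p)^{j-1}$, and $a$ is uniform given $K$. By (1) and the first statement, $\mathrm{tr}(P)\le S\,\mathbb E[1/K]=pS$. The loss bounds follow from $\mathbb E K\le2/p$. $\square$

Consequently, a sound marking algorithm that preserves the accuracy of every pre-trained model cannot be unremovable on every accurate model. By Lemma 1, its mark on $y$ is erased with constant probability by an expected $O(S/\kappa)$ further runs of the algorithm itself.

**Uniform pirates.** Suppose that the oracle supplies unlabeled inputs. Let $P_j$ run the $j$-th probabilistic Turing machine for $s$ steps. It keeps the result only if this is an $S$-bit model that agrees with the old one on $q$ fresh inputs. This filter plays the role of the quality oracle in [18]. The expected error then rises by at most $\max_{u\in[0,1]} u(1-u)^q\le1/q$.

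As in Levin's universal search, let $P$ run $P_j$ with probability $2^{-j}$. The chain rule gives $\sum_j2^{-j}\mathrm{tr}(P_j)\le\mathrm{tr}(P)\le pS$, so $\mathrm{tr}(P_j)\le2^jpS$. A pirate who changes a negligible fraction of predictions passes the filter except with negligible probability. Thus, for $p=o(1/S)$ and $q\gg1/p$, one explicit and task-independent algorithm asymptotically defeats every such uniform pirate running in time $s$.

### 5.2 Pre-Trained Versus From Scratch

We now determine how detectable an unremovable mark on a pre-trained model must be. Here "efficient" means polynomial size.

**Theorem 5.** *Let $P$ be an efficient marking edit. Suppose that its claim is $\kappa$-sound, with $8\le\kappa\le S$, and can be checked efficiently from the input and view of $P$. Let Good be an efficient accuracy test that $x$ passes with probability at least $0.9$. Then at least one of the following holds:*

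1. *with probability at least $1/2$, an efficient attack turns $P(x)$ into a model that passes Good and fails the claim;*
2. *an efficient test distinguishes $P(x)$ from $x$ with advantage at least $\kappa/(160S)$.*

*Conversely, there is a task with an unremovable, $\kappa$-sound marking edit whose detection advantage is $O(\kappa/S)$, even for unbounded tests that know $f$.*

*Proof.* **Lower bound.** Suppose that all efficient tests have advantage below $\delta=\kappa/(160S)$. Put $K=\lceil10S/\kappa\rceil\le11S/\kappa$. The attack applies $P$ a uniformly random number of times in $\{0,\dots,K-1\}$.

By the hybrid argument of Theorem 3, the result passes Good with probability at least $0.9-K\delta$. In the first experiment of Theorem 4, the claim accepts with probability at most $1/5+1/16$, by (1) and Lemma 1. Replacing $P^a(x)$ by $x$ turns that experiment into our attack and costs at most $K\delta$. So the attack succeeds with probability at least $0.6375-2K\delta\ge1/2$.

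**The example.** Let $S=100B$ and $n\le B$. Inputs are uniform in $[S]$, the ground truth is uniform in $\{0,1\}^S$, models are lookup tables, and $\mathcal O$ is empty. Training returns $f$ with $J$ errors in uniformly random positions, where $J$ is uniform in $\{0,\dots,B-1\}$. Marking overwrites a uniformly random set $T$ of $n$ positions with random labels. We use the claim of Section 2.2, so $\kappa=n/6$.

**Unremovability.** The marked table $x'$ is uniform and independent of $T$. Hence, for any attacker's output $z$, the pair $(x',z)$ is independent of $T$. If $\mathrm{err}(z)\le1/10$, then $z$ and $x'$ differ in at most $S/10+2B\le S/8$ positions. By Hoeffding's inequality for sampling without replacement, such a set contains more than $n/4$ elements of $T$ with probability at most $\exp(-n/32)$.

**Detection.** The error patterns of $x$ and $x'$ are independent of $f$ and invariant under permutations. It therefore suffices to compare their weights.

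A permutation-invariant string whose weight is uniform in $\{0,\dots,S\}$ consists of i.i.d. Bernoulli($\theta$) bits with $\theta$ uniform in $[0,1]$. So its weight outside $T$ is uniform in $\{0,\dots,S-n\}$. Conditioning on total weight below $B$ gives the error pattern of $x$. The probability of exactly $i<B-n$ errors outside $T$ is therefore
$$\frac{S+1}{(S-n+1)B}\ge\frac1B .$$
The errors of $x'$ inside $T$ are independent of these, and there are at most $n$ of them. So every weight $j$ with $n\le j<B-n$ has probability at least $1/B$ under $x'$. The statistical distance is at most $2n/B=O(\kappa/S)$. $\square$

Finally, let honest training in this example end by marking with a key that it discards. An owner who trains from scratch and keeps that key obtains an unremovable watermark with detection advantage exactly zero. By Theorem 5, no watermark added to a pre-trained model by an efficient edit can match this.

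## 6 Conclusion and Future Work

We showed that every unremovable watermark can be made resistant to piracy in the strong sense suggested in [1], against pirates of bounded size who preserve length and accuracy. We also proved a gap between marking from scratch and marking a pre-trained model: only the former can be both undetectable and unremovable.

Two questions remain. Our lower bound on the rate uses an oracle, so real architectures may allow a price per bit far above $\Delta/S$. It is also open whether the game of Section 4 can be solved approximately for a practical family of fine-tuning procedures.

## A Supplementary Material

We show that the rate and the number of steps in Theorem 1 are optimal up to constants, for a suitable oracle and a loss with $e=0$. The bounds apply to all sealing schemes with a bounded number of queries, whether or not they are built from words.

### A.1 Append-Only Models

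Fix integers $\kappa\ge8$ and $1\le h\le2^\kappa$, and parameters $p,w\in[0,1]$. Put $N=2\kappa h$.

A *log* $u$ is a sequence of at most $h$ blocks of $2\kappa$ bits. It is *full* if $|u|=h$. There are fewer than $2^{N+1}$ logs. A model consists of a log and a tag of $4N$ bits, so $S=5N+1$ and $h=\Theta(S/\kappa)$.

The world assigns an independent uniform tag $\tau(u)$ to each log. The models $(u,\tau(u))$ are *valid* and have loss $w|u|/h$. All other models have loss 1. The starting model is valid and has the empty log.

Given a valid model whose log $u$ is not full, and a block $b$, the oracle returns $(ub,\tau(ub))$ with probability $p$. In all other cases it returns $\bot$.

The pirate makes one query with a random block. He outputs the answer, or his input if the answer is $\bot$. His claim is that his block occurs in the log. It is $\kappa$-sound because $h2^{-2\kappa}\le2^{-\kappa}$, and his payment is at most $w/h$.

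Let Seal and Scrub make fewer than $2^N$ queries each. An algorithm *forges* if it queries or outputs a valid model that was neither its input nor an oracle answer.

Fix $u$ and run an algorithm on $(u,\tau(u))$, answering $\bot$ to every query on a model that it has not been given. In this simulation the unseen tags are independent of its view. The simulation agrees with the real run until the first forgery, so a forgery has probability at most $2^N2^{-4N}$.

The log in Scrub's input may depend on the world, so we take a union bound over all logs. In total, Seal or Scrub forges on a valid input with probability at most $\xi=2^{2-2N}$.

If the pirate's query succeeds and Scrub does not forge, then $z$ is invalid or contains the pirate's block. Call the latter event, that $z$ is invalid or contains the block, *failure*.

### A.2 Optimality of the Rate

Take $p=1$ and $w=4\Delta$, with $\Delta\le1/40$. The pirate's payment is $\eta\le4\Delta/h=O(\Delta\kappa/S)$.

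Suppose that the scheme meets the two accuracy bounds of Theorem 1. By Markov's inequality, $y$ is invalid or full with probability at most $1/4$. So failure has probability at least $3/4-\xi$. The model $z$ is invalid with probability at most $2\Delta+2\eta\le1/4$. The claim therefore accepts with probability at least $1/2-\xi$, and Lemma 1 gives
$$\mathrm{tr}(P)=\Omega(\kappa)=\Omega(S\eta/\Delta).$$

### A.3 Optimality of the Number of Steps

Take $w=0$ and $p=4\varepsilon$, with $\varepsilon\le1/4$. The pirate's payment is zero. Apply Theorem 1 to $\mathcal G=\{P\}$ with $\gamma=\varepsilon\kappa/4$ and $\Delta=\varepsilon/4$. By Lemma 1, failure has probability at most $\varepsilon+2^{-\kappa/2}$, and the selected words make $O(S/\gamma)$ queries in expectation.

Now suppose that Seal outputs a valid model with probability at least $3/4$ and makes at most $h/(16\varepsilon)=\Theta(S/\gamma)$ queries in expectation. In expectation, at most $h/4$ of these succeed. Unless Seal forges, a valid model with a full log requires $h$ successes. So $y$ is valid and not full with probability at least $1/2-2^{-3N}$. The pirate's query then succeeds with probability $p$, and failure has probability at least $2\varepsilon-\xi$.

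Hence $\Omega(S/\gamma)$ queries are necessary whenever $\varepsilon>2^{-\kappa/2}+\xi$.
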